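# Clustering with Arbitrary Size Constraints: Every Shop Just the Right Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-median clustering in which every center pays an arbitrary nonnegative, possibly infinite, function of the number of clients it serves. The functions need not be monotone, so they can express individual lower bounds, hard capacities, both at once, or any set of permitted cluster sizes. For unit-demand clients in $\mathbb{R}^d$, or in a metric of doubling dimension $d$, with $d$ fixed, we give a randomized $(1+\varepsilon)$-approximation with running time $2^{\tilde O(\varepsilon^{-d})}+n^{O(1)}$. It opens at most $k$ centers and violates no size constraint.

## 1 Introduction

In the $k$-median problem one opens $k$ centers and assigns each client to one of them, minimizing the total distance. In fixed dimension it has approximation schemes [ARR98, CFS21, CKSS26]. These rely on a client being free to use its nearest open center. That freedom is lost when cluster sizes are constrained. The main cases studied are the following.

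- **Lower bounds.** Constant factor approximations are known for facility location [Svi10, AS12, Li19] and for $k$-median [AS20]. Ene, Har-Peled and Raichel [EHR13] gave a fast algorithm for the min-max objective in $\mathbb{R}^d$, and left open whether the median objective has a PTAS.
- **Upper bounds.** For uniform capacities, Cohen-Addad [CA20] gave a quasi-polynomial scheme in doubling metrics and a PTAS in the plane. Cheng, Mo and Ding [CMD26] obtain constant factors in low dimension in polynomial time, using $(1+\varepsilon)k$ centers. Without the bound $k$, nondecreasing load costs admit a constant factor [MP03].
- **Both bounds.** The constant factor algorithms of [FRS16, GGD22] violate the bounds, and the scheme of [Din18] needs $k$ to be constant. For the min-max objective, Ene et al. already point to the difficulty that arises once the upper bound is below twice the lower bound.

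**Arbitrary load costs.** We treat all these constraints together.

**Problem 1.1 (LoadMedian).** The input consists of clients $P$ and facilities $F$ in a metric space, integers $k$ and $z$, and a table $g_i:\{0,\dots,|P|\}\to\mathbb{Q}_{\ge0}\cup\{\infty\}$ for each $i\in F$. Let $n=|P|+|F|$. Assign all but at most $z$ clients to facilities, using at most $k$ facilities, so as to minimize the total assignment distance plus $\sum_i g_i(\text{number of clients assigned to } i)$.

**Portals and their limits.** The dynamic programs of Arora [Aro98] and Talwar [Tal04] lose a little at each of $\log n$ scales. They therefore need polylogarithmically many portals per cell, and recording a flow value at each portal takes quasi-polynomial time.

A known remedy in clustering is to splice pieces of an approximate solution into the optimum [CFS21, CA20]. Here this can destroy feasibility. If two solutions differ at $M$ facilities, each by an amount congruent to $1$ modulo $M$, then no proper mixture of them has the right total load.

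### 1.1 Our Results

Say that a metric has *dimension* $d\ge1$ if, for $0<r\le L$, every set of diameter at most $L$ with pairwise distances above $r$ has $O((L/r)^d)$ points. This covers $\mathbb{R}^d$ under any norm, and metrics of doubling dimension at most $d$. Throughout, $d$ and the constant in this bound are fixed, and hidden constants may depend on them.

**Theorem 1.2.** *Given $\varepsilon\in(0,1)$ and a feasible instance of LoadMedian in a metric of fixed dimension $d$, one can compute a feasible solution whose cost is at most $(1+\varepsilon)\,\mathrm{opt}$ with probability at least $1-1/n$. The running time is*
$$2^{O(\varepsilon^{-d}\log^{5d}(2/\varepsilon))}+n^{O(1)},$$
*where the exponent of $n$ is an absolute constant.*

In particular, $k$-median and facility location have an efficient PTAS when every facility has its own lower and upper bound, however close the two are. Special cases include lower bounded $k$-median (the question of [EHR13]), $k$-median with nonuniform hard capacities, and universal facility location, all with outliers. We know of no published PTAS for any of these in $\mathbb{R}^3$.

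The dependence on $\varepsilon$ cannot be improved by much. Under Gap-ETH, even unconstrained $k$-median in $\mathbb{R}^d$, $d\ge2$, has no scheme running in time $2^{o(\varepsilon^{-(d-1)})}n^{O(1)}$ [CKSS26].

The algorithm keeps one partial solution per cell for each very coarse description of the flow across the cell's boundary. The analysis rests on a dichotomy. If the coarse description causes a real error, then the optimum can be locally altered in two opposite ways. Many such alterations can then be combined, with exactly zero net effect on the constraints, to cancel the flow across much larger cuts. As a result, each part of the optimum pays for coarseness at only $O((\log\log n)^2)$ scales.

Some ingredients are borrowed. The decomposition is a variant of Talwar's [Tal04]. Letting the dynamic program choose among random radii is due to Bartal, Gottlieb and Krauthgamer [BGK12]. Cancelling flow plays the role of Arora's patching [Aro98]. Lemma 2.1 is a quantitative form of the exchange property of minimum cost flows [Mur03].

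**Paper organization.** Section 2 has the tools, Section 3 the algorithm, and Section 4 the bound on its error. A routine normalization is in Appendix A.

## 2 Flows and Random Cuts

Logarithms are in base 2, and $B(x,r)$ is a closed ball. An *$r$-net* of a set is a maximal subset with pairwise distances above $r$. For a vector $b$ indexed by points, let $b(X)=\sum_{p\in X}b_p$, and let $|b|_1$ be its $\ell_1$ norm. The unit vector at $p$ is $\chi_p$.

A *flow* $f$ is a collection of directed edges $e=(p,q)$ with masses $m_e\ge0$. Edges with zero mass or with $p=q$ are discarded. The cost of $f$ is $\sum_e m_e\operatorname{len}(e)$, and its divergence is $\partial f=\sum_e m_e(\chi_p-\chi_q)$.

If the entries of $b$ sum to zero, let $\|b\|$ be the least cost of a flow with divergence $b$. This quantity is symmetric, satisfies the triangle inequality, and is computable in polynomial time. It is attained by a flow going directly from the positive to the negative entries, which is integral if $b$ is.

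The next lemma says that a heavy short move and a light move barely interact.

**Lemma 2.1.** *Let $b,v$ have zero sum, and let $u=m(\chi_p-\chi_q)$ with $m\ge0$. Then*
$$\Big|\,\|b+u+v\|-\|b+u\|-\|b+v\|+\|b\|\,\Big|\le2\min(m,|v|_1)\operatorname{dist}(p,q).$$

*Proof.* If $m\le|v|_1$, use the triangle inequality. Otherwise let $f_1,f_2$ be optimal flows for $b+u$ and $b+v$, viewed as antisymmetric functions on pairs. Decompose $f_1-f_2$, whose divergence is $u-v$, into cycles and source-to-sink paths that agree with it in sign on every pair.

The paths leaving $p$ carry $m-v_p$, of which at most $\sum_{x\ne p,q}|v_x|$ ends away from $q$. So we can select a flow $h$ of value $m-|v|_1$ from the paths joining $p$ to $q$.

On every pair, $f_2+h$ and $f_1-h$ lie between $f_1$ and $f_2$ and have the same sum. Their total cost is therefore at most $\|b+u\|+\|b+v\|$. Adding to each an edge of mass $|v|_1$ between $p$ and $q$ gives flows for $b+u+v$ and $b$. This proves the upper bound. For the lower bound, replace $(b,v)$ by $(b+v,-v)$. ∎

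A *cell* is a set $C$ together with an integer *level* $j$, such that $C$ has diameter at most $L_C=2^j$. A *random cut* of $C$ fixes a center $c\in C$ and draws $r$ uniformly from $[L_C/8,L_C/4]$. The children are $C\cap B(c,r)$, of level $j-1$, and $C\setminus B(c,r)$, of level $j$. Cutting until every cell has at most one point gives a *decomposition*. We write $Q\preceq C$ if the node $Q$ is $C$ or a descendant of $C$. Two facts are used throughout.

- The radius falls in a given interval of length $s$ with probability at most $8s/L_C$. So an edge inside $C$ is cut with probability at most $8\operatorname{len}(e)/L_C$.
- A downward path has $O(1)$ cells of each level, since their centers are more than $L_C/8$ apart. So the values $L_Q$ along a path below $C$ sum to $O(L_C)$, and $C$ has $2^{O(h)}$ descendants within $h\ge1$ levels.

If all distances lie in $[1,n]$ and the root has level at most $\lceil\log n\rceil$, the depth is $O(\log n)$.

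**Lemma 2.2.** *In this situation, let $u$ be a zero-sum vector on the root. Then $S(u)=\sum_X L_X|u(X)|$, summed over the cells of a random decomposition, has expectation $O(\log n)\|u\|$.*

*Proof.* Take an optimal flow for $u$. Then $|u(X)|$ is at most the mass of the edges with exactly one end in $X$. An edge $e$ that is cut at a cell $C$ thus contributes $O(m_eL_C)$. Each of the $O(\log n)$ cells containing $e$ cuts it with probability at most $8\operatorname{len}(e)/L_C$. ∎

## 3 Approximation Algorithm for LoadMedian

It is convenient to treat clients and facilities alike. Fix an integer $t\ge0$.

**Problem 3.1 (Menus).** We are given a set $V$ of *sites* in a metric space. Each site has a nonempty menu of *states*. A state has a nonnegative *price* and a *signature* in $\mathbb{Z}^{t+1}$, whose first coordinate is its *charge*. The parameter $n$ bounds $|V|$, the menu sizes, and the absolute values of all signature entries.

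A *partial solution* $\sigma$ on $C\subseteq V$ picks a state for each site of $C$. Let $g(\sigma)$ be its total price and $b(\sigma)$ its vector of charges. Its signature is the sum of the chosen signatures.

Given a target signature with first coordinate $0$, find a solution on $V$ with this signature minimizing $g(\sigma)+\|b(\sigma)\|$.

LoadMedian reduces to Menus with $t=2$. A client has two states of price zero: $(1,0,0)$ for being served and $(0,0,1)$ for being an outlier. Facility $i$ has the state $(-x,[x>0],0)$, of price $g_i(x)$, whenever this price is finite. Then $\|b(\sigma)\|$ is the cost of the best assignment with the chosen loads. We try all targets $(0,k',z')$ with $0\le k'\le\min(k,n)$ and $0\le z'\le\min(z,n)$. Theorem 1.2 therefore follows from the next statement.

**Theorem 3.2.** *For fixed $d$ and $t$, the conclusion of Theorem 1.2 holds for feasible instances of Menus in dimension $d$, with the exponent of $n$ depending only on $t$.*

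An instance is *normalized* if distinct sites have distance in $[1,n]$ and $n$ exceeds a suitable constant. Until Appendix A we consider only feasible normalized instances. Set
$$G=\lceil\log n\rceil,\qquad \Lambda=\lceil5\log G\rceil,\qquad K=2^\Lambda,\qquad \delta=(\Lambda^2/G)^{1/d}.$$
The root cell is $V$, at level $G$. Let $D=O(G)$, with $D\ge G$, bound the depth of every decomposition. Let $R=\lceil4D/\log\Lambda\rceil$, so that $R=o(D)$.

### 3.1 Sketches

For a partial solution $\sigma$ on $C$, and a vector $y$ on $C$ with the same sum as $b(\sigma)$, let
$$\operatorname{val}(\sigma,y)=g(\sigma)+\|b(\sigma)-y\|.$$
The vector $y$ describes where flow leaves and enters $C$.

Fix an $(L_C/K)$-net and a site $c$ in every nonempty cell $C$. A *sketch* of $C$ with total $q$ is a vector
$$q\chi_c+\sum_{i=1}^{N}a_i(\chi_{p_i}-\chi_c),\qquad N\le G/\Lambda^{3/2}.$$
Here the $p_i$ are net points, and the $a_i$ are integers with $|a_i|\le n^3$ and at most $\Lambda+1$ significant bits. Each term has $K^{O(1)}$ possibilities. So there are $2^{O(G/\sqrt\Lambda)}=n^{o(1)}$ sketches with a given total.

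### 3.2 The Algorithm

The procedure $\mathsf{Solve}(C,R')$ returns a list of partial solutions on $C$.

1. If $|C|\le1$, return all partial solutions on $C$.
2. For $i=0,\dots,R'$, draw an independent random cut of $C$, and call $\mathsf{Solve}(\cdot,R'-i)$ on both children. Each union of a member of one list with a member of the other is a *candidate*.
3. For every signature attained by a candidate, and every sketch $y'$ with the matching total, keep a candidate of that signature minimizing $\operatorname{val}(\cdot,y')$. Return the candidates kept.

The algorithm calls $\mathsf{Solve}(V,R)$ and outputs the cheapest solution with the target signature. No attainable signature is ever lost, so the output is feasible.

**Lemma 3.3.** *The running time is $n^{O(t+1)}$, with an absolute constant in the exponent.*

*Proof.* A call whose cell contains a given site is determined by a sequence of at most $D$ indices $i$ with sum at most $R$. There are at most $(D+1)\binom{D+R}{R}=n^{o(1)}$ such sequences. Each list has at most $(2n^2+1)^{t+1}n^{o(1)}$ members. Each evaluation is one minimum cost flow computation. ∎

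## 4 Quality of the Approximation

**Theorem 4.1.** *On a feasible normalized instance, with probability at least $1-1/n$, the output costs at most $(1+O(\delta\Lambda^3))\,\mathrm{opt}$.*

We first select a decomposition from the cuts drawn by the algorithm, adapting the optimum to it from the top down. We then follow the adapted solution through the lists from the bottom up.

The proof uses three more polylogarithmic parameters:
$$K_1=K^{c_1},\qquad K_2=K_1^4,\qquad K_3=K_2^{12}.$$
The integer $c_1$ is a sufficiently large constant. Exponents in expressions $K^{O(1)}$ never depend on $c_1$.

### 4.1 The Setting

Fix an optimal solution $\sigma^*$ and an optimal integral flow for $b(\sigma^*)$, of total mass at most $n^2$. Its edges are called *original*, and $p_e$ denotes the tail of $e$. The *weight* $\mu(p)$ of a site is the price of its state in $\sigma^*$ plus the cost of the original edges with tail $p$. Thus $\mu(V)=\mathrm{opt}$, and in any decomposition $\sum_C\mu(C)=O(G)\,\mathrm{opt}$.

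**Switches.** A *change* is a partial solution $\alpha$ on some set $Z$. Its *effect* is its signature minus that of $\sigma^*|_Z$. Let $u_\alpha=b(\alpha)-b(\sigma^*|_Z)$. The cost of $\alpha$ at a site $x$ is
$$g(\alpha)+\|u_\alpha-u_\alpha(Z)\chi_x\|.$$
A *switch* is a pair of changes with opposite effects. Its *size* is the absolute value of the first coordinate of these effects.

A site $x$ is *armed at level $i$* if $W=\mu(B(x,2^i))$ is positive and there is a switch such that

- both changes lie in $B(x,K2^i)$ and have cost at most $K_2W$ at $x$, and
- its size lies between $W/(K_22^i)$ and $K_2W/2^i$.

Fix one such switch for each armed pair $(x,i)$. These notions do not depend on any decomposition.

For an original edge $e$, let $i_e$ be the least $i$ such that $2^i\ge\operatorname{len}(e)$ and $p_e$ is armed at level $i$. If there is none, let $i_e=\infty$. Define the *density* and its running maximum by
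$$\rho_e(i)=\mu(B(p_e,2^i))/2^i,\qquad M_e(h)=\max_{i_e\le i\le h}\rho_e(i).$$

**The process.** We maintain a solution $\sigma$ and an integral flow $f$, initially $\sigma^*$ and the original edges. At a cell $C$ with at least two sites we choose a cut $(c,r)$ and modify $\sigma$ and $f$ inside $C$.

The edges that then join the two children are the *bridges* of $C$. They are never touched again. New edges that lie inside one child are *auxiliary*.

Write $\ell_C=L_C/K$. We maintain two invariants.

- **(I1)** $\partial f=b(\sigma)$.
- **(I2)** Each site is changed at most once. The sites changed at $C$ keep their total signature, lie in $C$, and satisfy $|\operatorname{dist}(c,p)-r|\le\ell_C$.

The *slab* of $C$ is the set of $p\in C$ with $|\operatorname{dist}(c,p)-r|\le2\ell_C$.

Before cutting $C$, we partition it into $K^{O(1)}$ *patches* of diameter at most $\ell_C$. We require that the sites within distance $\ell_C/K$ of another patch have total weight $O(\mu(C)/K)$. Such a partition exists: if $C$ is cut at random for $\Lambda$ levels, a ball of radius $\ell_C/K$ is split with probability $O(1/K)$.

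A site is *spoiled in $C$* if it is within $\ell_C/K$ of another patch, or lies in the slab of a proper ancestor of $C$.

**Lemma 4.2.** *Let $x\in C$ be unspoiled, let $C\preceq A$, and suppose $s\le\ell_{A'}$ for all proper ancestors $A'$ of $A$. Then $B(x,s)\subseteq A$, and no site of this ball was changed at a proper ancestor of $A$.*

*Proof.* For the cut $(c,r)$ of each such $A'$, we have $|\operatorname{dist}(c,x)-r|>2\ell_{A'}$. So every $p\in B(x,s)$ is on the same side as $x$, and $|\operatorname{dist}(c,p)-r|>\ell_{A'}$. Now apply (I2). ∎

**Types of edges.** Let $C$ have level $j$. An original edge $e$ with both ends in $C$ gets the first type that applies.

1. *Spoiled:* $p_e$ is spoiled in $C$.
2. *Dormant:* $i_e>j$.
3. *Young:* $j<i_e+\log K_3$.
4. *Dense:* $M_e(j-\Lambda)\ge\mu(C)/(2L_C)$.
5. *Fine:* $\rho_e(i_e)\le\mu(C)/(K_3L_C)$.
6. *Rising:* otherwise.

The types are determined before the cut of $C$ is drawn.

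**Idea.** Spoiled edges have negligible cost. Cut dense edges lie in a few small balls, which a sketch can list. The flow on cut fine edges can be cancelled by switches. Dormant edges are harmless, because a significant error near them would exhibit a switch. This leaves young and rising edges, and an edge is rarely either.

**Lemma 4.3.** *An original edge is young or rising in $O(\Lambda^2)$ cells.*

*Proof.* An edge lies in $O(1)$ cells per level, and is young at $O(\Lambda)$ levels. If it is rising in a cell $C$ of level $j$, then
$$M_e(j)\ge\mu(C)/L_C>2M_e(j-\Lambda)\qquad\text{and}\qquad\rho_e(i_e)\le M_e(j-\Lambda)<K_3\rho_e(i_e).$$
Consider such levels $j$ in one residue class modulo $\Lambda$. As $M_e$ is nondecreasing, $M_e(j-\Lambda)$ more than doubles from each to the next. So each residue class has at most $1+\log K_3=O(\Lambda)$ of them. ∎

### 4.2 Cutting One Cell

Fix a cell $C$ of level $j$. Write $L=L_C$ and $\ell=\ell_C$, and let $(c,r)$ be a random cut.

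**Lemma 4.4.** *With probability at least $1-1/(4\Lambda)$, the endpoints of the cut dense edges are covered by $O(\Lambda)$ balls of radius $3\ell$.*

*Proof.* Each dense edge $e$ lies in a ball $B(p_e,2^i)$ with $2^i\le\ell$ and weight at least $2^i\mu(C)/(2L)$. By Lemma 4.2 this ball lies in $C$.

Greedily select disjoint balls from this family, largest first. Their radii sum to at most $2L$. After the radii are tripled, each dense edge lies in a selected ball. The expected number of tripled balls that are split is at most $8\cdot6\cdot2L/L=96$. Apply Markov's inequality. ∎

To cancel flow, we need sets of switches that move charge across the cut while their effects sum to exactly zero. The next lemma provides them for most radii.

Choose $\kappa=O(G)$ with $2^\kappa>(4\kappa n^2+1)^{t+1}$. Among any $\kappa$ vectors of $\mathbb{Z}^{t+1}$ with entries in $[-2n^2,2n^2]$, two distinct subfamilies have the same sum. Hence some nonempty subfamily sums to zero under a suitable choice of signs.

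Let $Y$ be a finite set. Give each $y\in Y$ such a vector $a_y$ and a closed interval $I_y$, with all intervals of the same length. A *group at $r$* is a set of at most $\kappa$ elements such that

- exactly one of their intervals lies entirely below $r$, and all the others lie entirely above $r$; and
- their vectors sum to zero under some choice of signs.

Given an integer $J\ge1$, call $r$ *blocked* if it lies in at most $J$ intervals and there are no $J$ disjoint groups at $r$.

**Lemma 4.5.** *Only $O(\kappa^2J)$ of the intervals contain a blocked value.*

*Proof.* For a blocked $r$, let $H_r$ consist of the members of a maximal family of disjoint groups at $r$, together with all $y$ such that $r\in I_y$. Then $|H_r|\le(\kappa+1)J$, and $H_r$ meets every group at $r$.

Let $Y'$ be the set of elements whose interval contains a blocked value, and choose one such value $r_y\in I_y$ for each. Join distinct $y,y'\in Y'$ if $y'\in H_{r_y}$ or $y\in H_{r_{y'}}$. This graph has average degree at most $2(\kappa+1)J$.

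Suppose $|Y'|\ge2\kappa(2(\kappa+1)J+1)$. By Turán's theorem there is an independent set $y_1,\dots,y_{2\kappa}$, which we sort by left endpoint. For $a\ne b$ we have $r_{y_b}\notin I_{y_a}$. As the intervals have equal length, $I_{y_a}$ lies below $r_{y_b}$ if $a<b$, and above it if $a>b$.

The $\kappa$ elements of odd index contain a nonempty signed zero-sum subset. If $y_a$ is its first element, this subset is a group at $r_{y_{a+1}}$. By independence it misses $H_{r_{y_{a+1}}}$, a contradiction. ∎

**Lemma 4.6.** *With probability at least $1-1/(4\Lambda)$, one can modify $\sigma$ and $f$ inside $C$, preserving (I1) and (I2) and removing only cut fine edges, so that the following hold.*

*(i) The total price of the new states, the total cost of the new edges, and the norm $\|\cdot\|$ of the change in $b(\sigma)$ are all $O(G\Lambda\mu(C)/K)$.*

*(ii) The remaining cut fine edges and the cut new edges have total mass $O(\Lambda\mu(C)/(KL))$.*

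*Proof.* **Classes.** Classify each fine edge $e$ by three things: the patch of $p_e$, the level $i=i_e$, and the power of two $\Delta$ for which the switch of $(p_e,i)$ has size in $[\Delta,2\Delta)$. There are $K^{O(1)}\le K_2$ classes.

Fix a nonempty class and let $s=K2^i$. Fine edges are not young, so $2^i\le L/K_3$ and $s\le\ell/K$. They are not spoiled, so by Lemma 4.2 each ball $B(p_e,s)$ lies in the patch and has not been changed. This ball contains both $e$ and its switch.

Let $Y$ be a $2s$-net of the tails in the class, and let $m=|Y|$. The balls $B(y,s)$, $y\in Y$, are disjoint. The definitions of armed and fine give
$$m\Delta2^i\le K_2\mu(C),\qquad\Delta\le K_2\mu(C)/(K_3L).\tag{1}$$

Assign each edge of the class to a point of $Y$ within $2s$ of its tail. The tails assigned to $y$ are covered by $K^{O(1)}$ balls of radius $2^i$ centered at such tails. Each of these balls has weight at most $2K_2\Delta2^i$. Therefore
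$$\text{the edges assigned to } y \text{ have total cost at most } K_2^2\Delta2^i.\tag{2}$$

Let $I_y=[\operatorname{dist}(c,y)-3s,\ \operatorname{dist}(c,y)+3s]$. An edge assigned to $y$ can be cut only if $r\in I_y$. Let $\pm a_y$ be the two effects of the switch of $(y,i)$, and let $J=\lceil m/K_2^6\rceil$. Call the class *open* if there are $J$ disjoint groups at $r$.

**Four events.** We claim that, with the stated probability, all of the following hold.

- (a) In each class, $r$ lies in at most $J$ intervals.
- (b) In each class, the cut edges have mass at most $J\Delta/K_2$.
- (c) The cut fine edges have total mass $O(\Lambda\mu(C)/L)$.
- (d) The cut edges of classes that are not open have total mass $O(\Lambda\mu(C)/(KL))$.

For one class, Markov's inequality bounds the failure probability of (a) by $48sm/(LJ)\le48K/K_2^6$. By (2), it bounds that of (b) by $8mK_2^32^i/(LJ)\le8/K_2^3$. A union bound over the classes gives $o(1/\Lambda)$. Event (c) also follows from Markov's inequality.

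For (d), consider the edges assigned to points whose interval contains a blocked value. This set does not depend on $r$. By Lemma 4.5, (2) and (1), its cost within one class is
$$O(\kappa^2)\,(m/K_2^6+1)\,K_2^2\Delta2^i=O(\kappa^2\mu(C)/K_2^3).$$
Over all classes this is at most $\mu(C)/K$. If (a) holds and a class is not open, then $r$ is blocked for it, so all its cut edges belong to this set. Markov's inequality gives (d).

**Cancelling the flow.** Consider a patch in which an open class has a cut edge. Choose two sites of the patch as *hubs*, one on each side of the cut. Reroute every cut edge of its open classes through the two hubs. Merge the hub-to-hub edges into a single edge carrying their net mass. The new edges cost at most $3\ell$ per unit of rerouted mass.

Among the open classes of the patch, take the one with the largest $J\Delta$. By (b), the hub edge has mass at most this value $J\Delta$. While its mass is at least $2\Delta$, apply an unused one of the $J$ disjoint groups of this class, as follows.

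1. For each member $y$, make the change $\alpha$ of its switch that is indicated by its sign. Let $q_y$ be the sum of the entries of $u_\alpha$.
2. Add an optimal flow for $u_\alpha-q_y\chi_y$. It lies in $B(y,s)$, which is on one side of the cut because $r\notin I_y$.
3. Send the signed amount $q_y$ from $y$ to the hub on its side.
4. Send the signed amount $q_{y_0}$ along the hub edge, from the inner hub to the outer one. Here $y_0$ is the unique member on the inner side.

The effects sum to zero, so (I1) and the total signature are preserved. Reversing all the signs reverses $q_{y_0}$. We can therefore make the mass of the hub edge drop by $|q_{y_0}|\in[\Delta,2\Delta)$, and $J$ groups suffice.

All changed sites lie in disjoint, previously unchanged balls, inside patches that meet both sides of the cut. So (I2) holds.

Each change costs at most $2K_2^2\Delta2^i\le\Delta\ell$ at its site $y$. Thus a group costs $O(\kappa\Delta\ell)$, including steps 3 and 4, and cancels mass at least $\Delta$. With (c), this gives (i).

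By (1), each hub edge ends with mass below $2K_2\mu(C)/(K_3L)$. There are at most $K_2$ hub edges. With (d), this gives (ii). ∎

### 4.3 Putting the Cuts Together

Call a cut of $C$ *good* if it satisfies the conclusions of Lemmas 4.4 and 4.6, and the following two conditions.

- **(A)** Its slab has weight $O(\Lambda\mu(C)/K)$.
- **(B)** For each of the six types, and for the auxiliary edges already in $C$, the cut edges of that kind have mass $O(\Lambda/L_C)$ times the total cost of the edges of that kind in $C$.

By Markov's inequality, with suitable constants, a random cut is good with probability at least $1-1/\Lambda$. We make all choices in the process by fixed rules. Then the set of good cuts of $C$ depends only on the cuts selected above $C$.

Start at the call $\mathsf{Solve}(V,R)$. In each call that is reached, select the first good cut, apply Lemma 4.6, and continue into the two calls made for that cut.

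**Lemma 4.7.** *With probability at least $1-1/n$, every call that is reached and has at least two sites draws a good cut.*

*Proof.* Follow the calls containing a fixed site. Each cut examined is bad with conditional probability at most $1/\Lambda$. Failure requires $R+1$ bad cuts among the first $D+R+1\le2D$ examined. This has probability at most $2^{2D}\Lambda^{-R}\le2^{-2D}\le n^{-2}$. Sum over the sites. ∎

Assume this event. From now on, cells belong to the selected decomposition, and $\sigma,f$ are the final solution and flow. By (I2), $\sigma$ has the target signature. By Lemma 4.6(i),
$$g(\sigma)+\operatorname{cost}(f)\le\big(1+O(G^2\Lambda/K)\big)\,\mathrm{opt}.\tag{3}$$
Only original edges are rerouted, and each site is changed at most once. So $f$ has total mass $O(n^2)\le n^3$.

Every edge $e$ of $f$ is a bridge of exactly one cell $C(e)$. If it is original, it has the type it had in $C(e)$. We count hub edges as fine, and all other edges are auxiliary. The *toll* of $e$ is $m_eL_{C(e)}$.

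**Lemma 4.8.** *The total toll of all bridges is $O(G\Lambda)\,\mathrm{opt}$. The total toll of the bridges that are neither dense nor dormant is $O(\Lambda^3)\,\mathrm{opt}$.*

*Proof.* We bound each kind separately, using (B) for all but the fine bridges.

- Dense and dormant bridges have toll $O(\Lambda)\sum_C\mu(C)=O(G\Lambda)\,\mathrm{opt}$.
- Young and rising bridges have toll $O(\Lambda^3)\,\mathrm{opt}$, by Lemma 4.3.
- Auxiliary edges cost $O(G^2\Lambda/K)\,\mathrm{opt}$ in total, and each lies in $O(G)$ cells. Their toll is $O(G^3\Lambda^2/K)\,\mathrm{opt}$.
- All slabs together weigh $O(G\Lambda/K)\,\mathrm{opt}$, by (A). With the condition on patches, spoiled bridges have toll $O(G^2\Lambda^2/K)\,\mathrm{opt}$.
- Fine bridges have toll $O(G\Lambda/K)\,\mathrm{opt}$, by Lemma 4.6(ii).

Since $K\ge G^5$, the last three quantities are $O(\mathrm{opt})$. ∎

### 4.4 Analysis

An edge *crosses* a cell $Q$ if it has exactly one end in $Q$. Let $\beta(Q)$ be the total mass of the edges of $f$ that cross $Q$. Let $y_Q$ be their divergence, restricted to $Q$. Let $f_Q$ consist of the edges with both ends in $Q$. Then $b(\sigma|_Q)-y_Q=\partial f_Q$.

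The cells crossed by $e$ lie on two paths below $C(e)$. There are $O(G)$ of them, and their values $L_Q$ sum to $O(L_{C(e)})$. Define
$$w(A)=\sum_{Q\preceq A}\big(\mu(Q)+L_Q\beta(Q)\big).$$
Then $\operatorname{cost}(f_A)\le2w(A)$, and Lemma 4.8 gives
$$\sum_Aw(A)=O(G)\,w(V)=O(G^2\Lambda)\,\mathrm{opt}.\tag{4}$$

**Lemma 4.9.** *Every nonempty cell $Q$ has a sketch $y'_Q$, with the same total as $y_Q$, such that $|y_Q-y'_Q|_1\le4\beta(Q)$ and*
$$\|y_Q-y'_Q\|=O\Big(\sum_{e\text{ crossing }Q}m_e\,\eta_e(Q)\Big).$$
*Here $\eta_e(Q)=\ell_{C(e)}$ if $e$ is dense, and $\eta_e(Q)=\delta L_Q$ otherwise.*

*Proof.* Choose $O(\delta^{-d})$ points of the fixed net of $Q$ such that every site of $Q$ is within $O(\delta L_Q)$ of one of them. Using these points, the endpoint in $Q$ of a crossing edge $e$ can be moved to the net by a distance $O(\eta_e(Q))$, unless $e$ is dense and $\ell_{C(e)}<L_Q$.

The exceptional edges are bridges of $O(\Lambda)$ ancestors of $Q$. For each such ancestor $C$, Lemma 4.4 covers their endpoints by $O(\Lambda)$ balls of radius $3\ell_C$. Move the endpoints in $Q$ covered by one ball to a common net point, at distance at most $7\ell_C$.

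We have used $O(G/\Lambda^2+\Lambda^2)\le G/\Lambda^{3/2}$ net points. Round the total at each of them toward zero to $\Lambda+1$ significant bits, and move the remainders to the site $c$. The rounding moves mass at most $\beta(Q)/K$ by at most $L_Q$. Since $L_Q/K\le\eta_e(Q)$ for all crossing edges, both bounds follow. ∎

**Following the lists.** We define a member $\sigma_Q$ of the list of each cell $Q$, with the same signature as $\sigma|_Q$. At a leaf, take $\sigma_Q=\sigma|_Q$. Otherwise let $\tau_Q$ be the union of the members defined for the two children. It is a candidate. Let $\sigma_Q$ be the candidate kept for its signature and the sketch $y'_Q$. Set
$$\operatorname{loss}(Q)=\max\{0,\ \operatorname{val}(\sigma_Q,y_Q)-\operatorname{val}(\tau_Q,y_Q)\},$$
with zero loss at the leaves.

If $Q$ has children $Q_1,Q_2$, then $y_{Q_1}+y_{Q_2}-y_Q$ is the divergence of the bridges of $Q$. The triangle inequality and induction give
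$$\operatorname{val}(\sigma_Q,y_Q),\ \operatorname{val}(\tau_Q,y_Q)\ \le\ g(\sigma|_Q)+\operatorname{cost}(f_Q)+\sum_{Q'\preceq Q}\operatorname{loss}(Q').\tag{5}$$

Let $\Phi_Q(b)=\|b-y_Q\|-\|b-y'_Q\|$. Since $\operatorname{val}(\sigma_Q,y'_Q)\le\operatorname{val}(\tau_Q,y'_Q)$, we have
$$\operatorname{loss}(Q)\le|\Phi_Q(b(\sigma_Q))-\Phi_Q(b(\tau_Q))|\le2\|y_Q-y'_Q\|=O(L_Q\beta(Q)).\tag{6}$$

**An error exhibits a switch.** Let $C$ have level $j$, and let $A(C)$ be the highest cell of level at most $j+\Lambda$ with $C\preceq A(C)$. A proper descendant of $C$ is *near* $C$ if its level is at least $j-\Lambda$. We say that

- $C$ is *light* if $\mu(C)\le w(A(C))/K_1$, and
- $C$ is *quiet* if every cell near $C$ has loss at most $w(A(C))/K_1$.

**Lemma 4.10.** *A cell in which some edge is dormant is light or quiet.*

*Proof.* Let $e$ be dormant in $C$, and suppose $C$ is neither light nor quiet. Write $x=p_e$, $L=L_C=2^j$, $A=A(C)$ and $w=w(A)$. Choose $Q$ near $C$ with $\operatorname{loss}(Q)>w/K_1$. We show that $x$ is armed at level $j$. Since $\operatorname{len}(e)\le L$, this contradicts $i_e>j$.

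The site $x$ is unspoiled, and every proper ancestor $A'$ of $A$ has $\ell_{A'}>L$. By Lemma 4.2,
$$C\subseteq B(x,L)\subseteq A\subseteq B(x,KL),$$
and no site of $C$ was changed above $A$. As $C$ is not light, $W=\mu(B(x,L))$ satisfies $w/K_1\le W\le w$.

**Two changes of zero effect.** Let $\alpha_0$ be $\sigma^*|_A$ with the changes made at the cells $C'\preceq A$ applied to it. It agrees with $\sigma$ on $Q$, and by (I2) its effect is zero. By Lemma 4.6(i), both $g(\alpha_0)$ and $\|u_{\alpha_0}\|$ are $O(w)$.

Obtain $\alpha_1$ and $\alpha_2$ from $\alpha_0$ by substituting $\sigma_Q$ and $\tau_Q$, respectively, on $Q$. Both have zero effect. Let $u_i=u_{\alpha_i}$.

By (6), the right side of (5) is $O(w)$. So each of $b(\sigma_Q)$, $b(\tau_Q)$ and $b(\sigma|_Q)$ is within $O(w)$ of $y_Q$ in the norm $\|\cdot\|$. It follows that
$$g(\alpha_i)=O(w),\qquad\|u_i\|=O(w),\qquad u_1-u_2=b(\sigma_Q)-b(\tau_Q).$$

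**A part of moderate charge.** By Lemma 2.2, there is a decomposition of $A$ with $S(u_1)+S(u_2)=O(Gw)$. It is unrelated to the selected one, and we denote its nonempty cells by $X$. Choose a site $c_X\in X$ in each. Telescoping gives
$$u_i=\sum_{X\ne A}u_i(X)\,\big(\chi_{c_X}-\chi_{c_{\operatorname{parent}(X)}}\big),$$
and the two sites in each term are at distance at most $2L_X$.

Let $F=|y_Q-y'_Q|_1$. Then $F\le4\beta(Q)\le4w/L_Q\le4Kw/L$. Pass from $b(\tau_Q)$ to $b(\sigma_Q)$ by adding the terms of $u_1$ and $-u_2$ one at a time. Lemma 2.1 bounds the change in $\Phi_Q$ at each step, so (6) gives
$$\frac{w}{K_1}<4\sum_{i=1,2}\ \sum_XL_X\min(|u_i(X)|,F).$$

Let $\Theta=K_1^2w/L$. The terms with $|u_i(X)|>\Theta$ contribute at most
$$4(F/\Theta)\big(S(u_1)+S(u_2)\big)=O(KGw/K_1^2)\le w/(2K_1).$$

Split the other terms into $O(G)$ families, according to $i$, the depth of $X$, and the sign of $u_i(X)$. Since $L_X\le KL$, some family satisfies
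$$\sum|u_i(X)|=\Omega\big(w/(K_1GKL)\big)\ge w/(K_1^2L).$$
Its cells are disjoint. Take them one at a time until the sum first reaches $w/(K_1^2L)$, and let $Z$ be their union. Then $\Delta=|u_i(Z)|$ satisfies
$$W/K_1^2\le w/K_1^2\le\Delta L\le2K_1^2w\le2K_1^3W.$$

**The switch.** Since $\alpha_i$ has zero effect, its restrictions to $Z$ and to $A\setminus Z$ have opposite effects. They form a switch of size $\Delta$ inside $B(x,KL)$.

To bound its cost, gather the charges of each chosen cell $X$ at $c_X$ along the decomposition, and then send them to $x$. This gives
$$\big\|u_i|_Z-u_i(Z)\chi_x\big\|\le2S(u_i)+\Delta KL=O(KK_1^2w).$$
The corresponding vector for $A\setminus Z$ is $u_i$ minus this one, so it obeys the same bound. Both changes therefore cost $O(KK_1^3W)\le K_2W$ at $x$. Hence $x$ is armed at level $j$. ∎

*Proof of Theorem 4.1.* Since $y_V=0$, the output costs at most $\operatorname{val}(\sigma_V,0)$. By (3) and (5), it suffices to show that the total loss is $O(\delta\Lambda^3)\,\mathrm{opt}$.

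Each cell equals $A(C)$ for at most $K^{O(1)}$ cells $C$, and each $C$ has at most $K^{O(1)}$ near cells. By (4) and the choice of $K_1$, the cells that are near a quiet cell have total loss at most
$$K^{O(1)}\sum_Aw(A)/K_1\le\mathrm{opt}/K.$$
In the same way, using (B), the dormant bridges of light cells have total toll at most $\mathrm{opt}/K$.

For all the remaining cells, bound the loss by (6) and Lemma 4.9. Charge the term $m_e\eta_e(Q)$ to the bridge $e$.

- A dense bridge is charged $O(G/K)$ times its toll.
- A dormant bridge of a quiet cell $C$ is charged only by cells with $L_Q<L_C/K$. It pays $O(1/K)$ times its toll.
- Every other bridge is charged $O(\delta)$ times its toll.

By Lemma 4.8, the first two cases total $O(G^2\Lambda/K)\,\mathrm{opt}$. By Lemma 4.10, a dormant bridge in the third case belongs to a light cell. Hence the bridges in the third case have total toll $O(\Lambda^3)\,\mathrm{opt}$, again by Lemma 4.8. Since $G^2\Lambda/K\le\delta$, the theorem follows. ∎

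## 5 Conclusions

In fixed dimension, the median objective has an efficient PTAS under arbitrary per-center constraints and costs on cluster sizes, together with any constant number of exact global counting constraints.

The exponent of $n$ is large, and a near-linear or deterministic version would be interesting. Our algorithm enumerates signatures, so it does not handle demands written in binary. The analysis is also limited to one kind of client. With several colors, as in fair clustering, a switch that cancels flow of one color may create flow of another. Finally, nothing here addresses two-sided bounds for the min-max objective of [EHR13].

## A Normalizing the Input

*Proof of Theorem 3.2.* Fix an optimal solution and an optimal integral flow for it. Let $\theta$ be the length of its longest edge, or $0$ if there is none. Then $\theta\le\mathrm{opt}$. We try all $O(n^2)$ possible values of $\theta$ and return the best solution found.

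Join two sites if their distance is at most $\theta$. The components of this graph have diameter at most $n\theta$, and the optimal flow stays within components. We solve every component for every target signature of charge zero. We then combine the answers by the standard knapsack dynamic program over signatures. By the triangle inequality, the combined solution costs at most the sum of the costs of its parts.

If $\theta=0$, each component is a single location, and the knapsack program solves it exactly.

Otherwise, move each site to the nearest point of an $(\varepsilon\theta/n^2)$-net of its component. Every solution has $|b|_1\le n^2$, so this changes its cost, summed over the components, by at most $\varepsilon\theta\le\varepsilon\,\mathrm{opt}$. Merge the sites at each net point, using the knapsack program to keep the cheapest combination of states for every signature. The merged menus have at most $(2n^2+1)^{t+1}$ states, with entries at most $n^2$ in absolute value. After scaling distances and prices by a common factor, distances within a component lie in $[1,n^3/\varepsilon]$.

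The parameter of Problem 3.1 is only an upper bound, so we may increase it. Take
$$n'=\max\Big\{(2n^2+1)^{t+1},\ n^3/\varepsilon,\ 2^{c\,\varepsilon^{-d}\log^{5d}(2/\varepsilon)}\Big\}$$
for a large constant $c$. Each component is a normalized instance with parameter $n'$. The relative error in Theorem 4.1 is
$$O(\delta\Lambda^3)=O\big((\log\log n')^5/(\log n')^{1/d}\big)=O(\varepsilon).$$

Only the runs for the correct $\theta$ and the optimum's signatures need to succeed. There are at most $n$ of them, so all succeed with probability at least $1-n/n'\ge1-1/n$. In that case the result costs $(1+O(\varepsilon))\,\mathrm{opt}$. Lemma 3.3 gives the running time, and rescaling $\varepsilon$ by a constant completes the proof. ∎
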